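# THE ONE-POINT ESTIMATOR IS SLOW TO OVERFIT: GENERALIZATION ANALYSIS AT ARBITRARY STEP SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding a constant to a loss changes neither its gradient nor its generalization gap, and it cancels from 2-point and coordinate-wise gradient estimates. It does not cancel from the 1-point estimate. We show that this constant controls how fast 1-point methods can overfit. Consider nonconvex $\beta$-smooth losses with values in $[B,B+1]$, a small smoothing parameter $\mu$, and $\Lambda=\beta\mu^2/(B(B+1))$. After $Q$ queries on $n$ examples, the 1-point versions of SGD, GD and SVRG have generalization error $\tilde O(\sqrt{(1+\Lambda Q)/n})$. The step sizes are arbitrary, and both they and the dimension enter the bound only through a logarithm. For SGD and GD with $1/n\le B\le1$, we prove a lower bound that matches up to a factor $\log^{3/4}n$. The worst-case overfitting time is therefore $\tilde\Theta(nB/(\beta\mu^2))$. No such upper bound holds for the coordinate-wise estimator. In place of stability, the proof uses a Newtonian potential of the generalization gap, whose square root is almost a supermartingale along the iterates.

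## 1 INTRODUCTION

Zeroth-order (ZO) algorithms train a model from loss values alone. The simplest gradient estimate multiplies one loss value by a random direction (Spall, 1997; Flaxman et al., 2005). The 2-point and coordinate-wise estimates use differences of values and have much smaller variance (Nesterov & Spokoiny, 2017).

The generalization theory of these algorithms follows the stability analysis of Hardt et al. (2016). Nikolakakis et al. (2022) treated 2-point ZO-SGD, and Zeng et al. (2026) recently treated ZO minimax methods. The closest work to ours is Liu et al. (2024), who analyzed all three estimators for SGD, GD and SVRG. Their bounds favor the coordinate-wise estimator and place the 1-point estimator last. For 1-point ZO-SGD their bound is vacuous after one pass over the data. For ZO-GD and ZO-SVRG it requires decaying step sizes proportional to $\mu/\sqrt d$.

The 1-point estimator is the only one of the three that sees the level of the loss. The user can set this level freely by adding a constant to every answer of the oracle. *Does that constant affect overfitting, and how many queries does a 1-point method need in order to overfit?*

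Raising the level adds noise, which suggests using the bounds for Langevin-type algorithms (Pensia et al., 2018; Mou et al., 2018). Those bounds use noise whose scale does not depend on the data. Here the scale is the training loss itself, and in high dimension the length of a step reveals it almost exactly. Indeed, the randomness of ZO methods does not in general provide differential privacy (Gupta et al., 2025). A different argument is needed. Our contributions are as follows.

- We give a framework, based on superharmonic functions, for every method that moves along 1-point estimates. It yields a high-probability bound at all iterates simultaneously, without convexity or any restriction on the step sizes.
- We construct losses on which 1-point ZO-SGD and ZO-GD attain this bound up to a factor $\log^{3/4}n$. On one of them, adding 1 to the loss reduces the generalization error from a constant to $\tilde O(n^{-1/2})$.

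## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $\|\cdot\|$ for the Euclidean or operator norm and $\Delta$ for the Laplacian. The subscript $\mathbb S$ marks derivatives on the unit sphere $\mathbb S^{d-1}$. A $C^2$ function $\varphi$ is superharmonic if $\Delta\varphi\le0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge3$.

### 2.2 PROBLEM SETUP

The dataset $D=\{z_i\}_{i=1}^n$ is i.i.d. Each loss $f(\cdot,z):\mathbb R^d\to[B,B+1]$ has a $\beta$-Lipschitz gradient, and we call $B>0$ the *offset*. Put

$$R(w)=\mathbb E_zf(w,z),\qquad R_D(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad G=R-R_D.$$

An algorithm starts at a fixed point $w_0$, outputs $w_T$, and has generalization error $\epsilon_{\rm gen}=\mathbb E\,G(w_T)$.

Table 1: Bounds for the 1-point estimator on smooth nonconvex losses. The first three rows assume $L$-Lipschitz losses in $[0,1]$. The last two use an offset and condition (2). SVRG runs $S$ stages of $m$ steps, indexed by $s$.

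| Algorithm | Reference | Step sizes | Generalization bound |
|---|---|---|---|
| ZO-SGD | Liu et al. (2024) | $\le C/t$ | $O(T/n^{1-o(1)})$ |
| ZO-GD | Liu et al. (2024) | $\lesssim C\mu/(tL\sqrt d)$ | $O(T^C/n)$ |
| ZO-SVRG | Liu et al. (2024) | $\lesssim C\mu/(smL\sqrt d)$ | $O(S^{3C}/n)$ |
| All three | Theorem 2 | arbitrary | $\tilde O(\sqrt{(1+\Lambda Q)/n})$ |
| ZO-SGD, ZO-GD | Theorem 3 | worst case | $\tilde\Omega(\min\{1,\sqrt{\Lambda Q/n}\})$ |

### 2.3 ZO GRADIENT ESTIMATION

The 1-point estimate is

$$\hat\nabla F(w)=\frac1{\mu K}\sum_{k=1}^KF(w+\mu u_k)u_k. \tag{1}$$

Each summand counts as one *query*, also when $F=R_D$. The directions are i.i.d. and rotation invariant, with $\mathbb E\|u\|^2=d$. This covers the standard Gaussian and the uniform laws on the sphere of radius $\sqrt d$ and the ball of radius $\sqrt{d+2}$. Define

$$\Lambda=\frac{\beta\mu^2}{B(B+1)},\qquad \rho^2=\frac{2^{-10}B}{(B+1)\beta\mu^2},\qquad \zeta=\mathbb P(\|u\|>\rho).$$

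We are interested in small probes, meaning

$$\beta\mu^2d\le2^{-12}B/(B+1). \tag{2}$$

Then $\rho^2\ge4d$. Hence $\zeta=0$ for the sphere and the ball, and $\zeta\le e^{-\rho^2/8}$ for the Gaussian.

## 3 A POTENTIAL FRAMEWORK FOR 1-POINT METHODS

**Definition 1.** A *1-point sequence* starts at $x_0=w_0$ and satisfies

$$x_{q+1}=x_q-\sigma_qF_q(v_q+\mu u_q)u_q.$$

Here $\sigma_q\in\mathbb R$, $v_q\in\mathbb R^d$, and $F_q:\mathbb R^d\to[B,B+1]$ is $\beta$-smooth. All three may depend arbitrarily on the data and the past. They are chosen before the fresh direction $u_q$ is drawn.

The following picture motivates the analysis. If $F_q$ were constant on each probe sphere, every step would be isotropic. As in the walk on spheres (Muller, 1956), the iterates could then be placed on a Brownian path independent of the data. The data would only choose where to stop on that path, which costs a logarithm in any dimension.

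Actual steps land on slightly deformed spheres. Stopping distributions of Brownian motion are characterized by superharmonic test functions (Rost, 1971), so we use such functions to measure the deformation.

**Lemma 1 (Deformed spheres).** *Let $\varphi>0$ be superharmonic on $\mathbb R^d$. Let $h$ be smooth on $\mathbb S^{d-1}$, with $\|\nabla_{\mathbb S}h\|\le\lambda$ and $\|\nabla_{\mathbb S}^2h\|\le\lambda$ for some $\lambda\le1/16$. For uniform $\theta\in\mathbb S^{d-1}$,*

$$\mathbb E\sqrt{\varphi(e^{h(\theta)}\theta)}\le\Big(1+\frac{73\lambda^2}{d}\Big)\sqrt{\varphi(0)}.$$

The square root makes the error quadratic in $\lambda$. The factor $1/d$ cancels $\mathbb E\|u\|^2$ in the next lemma.

**Lemma 2 (Growth per query).** *Let $\varphi>0$ be superharmonic and let $F:\mathbb R^d\to[B,B+1]$ be $\beta$-smooth. For all $x,v,\sigma$,*

$$\mathbb E\Big[\mathbf 1_{\|u\|\le\rho}\sqrt{\varphi(x-\sigma F(v+\mu u)u)}\Big]\le e^{300\Lambda}\sqrt{\varphi(x)}.$$

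**Lemma 3 (Potential of the gap).** *There is a positive superharmonic function $\varphi_D$, depending on the dataset, such that $\mathbb E\varphi_D(w_0)\le3/2$ and, for every $w$,*

$$\varphi_D(w)\ge\frac{e^{nG(w)^2}}{32e\,n^2\,(2+\sqrt\beta\|w-w_0\|)^3}.$$

These lemmas combine as in the method of mixtures (Robbins, 1970).

**Theorem 1.** *For every 1-point sequence, with probability at least $1-\delta-Q\zeta$, all $q\le Q$ satisfy*

$$|G(x_q)|\le\sqrt{\frac{600\Lambda q+\log\big(131\,n^2(2+\sqrt\beta\|x_q-w_0\|)^3/\delta^2\big)}{n}}.$$

*If $\zeta=0$, this holds for all $q\ge0$ simultaneously with probability at least $1-\delta$.*

## 4 APPLICATIONS

### 4.1 ZO-SGD, ZO-GD AND ZO-SVRG GENERALIZATION ANALYSIS

Fix any step sizes $\alpha_t\ge0$, and let the indices $i_t$ be independent and uniform in $[n]$. ZO-SGD, ZO-GD and ZO-SVRG subtract from $w_t$ the step size $\alpha_t$ times, respectively,

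$$\hat\nabla f(w_t,z_{i_t}),\qquad \hat\nabla R_D(w_t),\qquad \hat\nabla f(w_t,z_{i_t})-\hat\nabla f(\tilde w,z_{i_t})+\hat\nabla R_D(\tilde w).$$

In ZO-SVRG, $\tilde w$ is the starting point of the stage, and $\hat\nabla R_D(\tilde w)$ is computed once per stage. Every estimate uses its own directions. (Sharing directions between the first two SVRG terms would cancel the offset.)

**Theorem 2 (Nonconvex).** *Let $Q=KT$ for ZO-SGD and ZO-GD, and $Q=KS(2m+1)$ for $S$ stages of ZO-SVRG. Put $W=3(B+1)\sqrt{\beta d}\sum_t\alpha_t/\mu$. Then*

$$|\epsilon_{\rm gen}|\le\mathbb E|G(w_T)|\le\sqrt{\frac{600\Lambda Q+\log(1000\,n^2(2+W)^3)}{n}}+Q\zeta.$$

**Remark 1.** Stability bounds can be smaller than $n^{-1/2}$ for short runs or tiny steps, and Theorem 2 cannot. Its advantage is its range. The 1-point ZO-SGD bound of Liu et al. (2024) corresponds to $\mu\asymp d^{-3/2}n^{-1/2}$. With that radius and $B=\beta=K=1$, Theorem 2 gives vanishing error for $o(n^2d^3)$ iterations at any polynomially bounded step sizes. The stability bound requires $T=o(n)$.

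The algorithm can make real progress within this range, even when $d\gg n$.

**Corollary 1.** *Let $B=\beta=K=1$, let $n$ be large, and suppose $\Delta f(\cdot,z)\le r$ almost everywhere, where $1\le r\le n$. Run Gaussian ZO-GD with $\mu=d^{-3/2}n^{-1/2}$, $T=\lceil\sqrt{rn}/\mu^2\rceil$ and $\alpha_t=\mu/\sqrt{rT}$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla R_D(w_t)\|^2\le C\Big(\frac rn\Big)^{1/4},\qquad \max_{t\le T}\mathbb E|G(w_t)|\le C\Big(\frac rn\Big)^{1/4}+C\sqrt{\frac{\log(nd)}n}.$$

### 4.2 A MATCHING LOWER BOUND

**Theorem 3.** *Let $n$ be sufficiently large, $d\ge n^{10}$ and $1/n\le B\le1$. Assume (2) and $\Lambda T\ge CB^{-1/2}\log^{3/2}n$. Consider either ZO-SGD or ZO-GD, with Gaussian directions and $K=1$. There are a data distribution, a $\beta$-smooth loss with values in $[B,B+1]$, and deterministic step sizes such that*

$$\epsilon_{\rm gen}\ge c\min\Big\{1,\sqrt{\frac{\Lambda T}{n\log^{3/2}n}}\Big\}.$$

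*For these step sizes, $W$ is bounded by a polynomial in $n$, $d$ and $1/\Lambda$.*

Suppose $d$ and $1/\Lambda$ are polynomial in $n$. In the range of Theorem 3, the two bounds then differ by $O(\log^{3/4}n)$. Among schedules with polynomial $W$, the least number of queries that can produce a constant error lies between $cn/\Lambda$ and $Cn\log^{3/2}n/\Lambda$.

**Corollary 2 (Effect of a constant).** *For each of the two algorithms and all large $n$, there are a data distribution, a 1-smooth loss $f$ and a step-size schedule with $\epsilon_{\rm gen}\ge c$, while the same schedule applied to $f+1$ has $|\epsilon_{\rm gen}|\le Cn^{-1/2}\log^{3/4}n$.*

### 4.3 LIMITS OF THE FRAMEWORK

Theorem 1 depends on the choice of estimator, and its distance term cannot be deleted.

**Proposition 1.** *Let $\beta=1$, $d\ge2n$, $\mu\sqrt d\le1$ and $B>0$. For each of the following algorithms, there is a problem on which one iteration gives $\epsilon_{\rm gen}\ge1/4$:*

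1. *coordinate-wise ZO-GD, with $\|w_1-w_0\|\le Cn$;*
2. *1-point ZO-GD with spherical directions, $K=1$, and a sufficiently large step.*

## 5 CONCLUSION

In the worst case over step sizes, a 1-point method needs about $B(B+1)/(\beta\mu^2)$ queries per training example before it can overfit. This holds for every rotation-invariant direction law with small probes, and it fails for coordinate-wise estimation. Our lower bound uses Gaussian directions, $B\le1$, high dimension and a periodic schedule. We do not determine whether constant or monotone schedules delay overfitting further.

## REFERENCES

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

W. Evans, M. Klugerman, and L. Schulman. Tree code construction, described in Schulman's postscript to *Coding for interactive communication*.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

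D. Gupta, M. Razaviyayn, and V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

X. Liu, H. Zhang, B. Gu, and H. Chen. General stability analysis for zeroth-order optimization algorithms. *ICLR*, 2024.

W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.*, 1956.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

K. Nikolakakis, F. Haddadpour, D. Kalogerias, and A. Karbasi. Black-box generalization: Stability of zeroth-order learning. *NeurIPS*, 2022.

A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

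H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

H. Rost. The stopping distributions of a Markov process. *Invent. Math.*, 1971.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 1997.

S. Zeng, Y. Lei, and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

## A PREPARATION FOR PROOF

We take $w_0=0$ throughout. If $F:\mathbb R^d\to[B,B+1]$ is $\beta$-smooth, the descent inequality applied to $F$ and $-F$ gives

$$\|\nabla F\|^2\le2\beta\min\{F-B,\ B+1-F\}\le\beta. \tag{3}$$

If also $\Delta F\le r$ almost everywhere and $u$ is standard Gaussian, the heat equation gives

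$$\mathbb EF(x+su)\le F(x)+s^2r/2. \tag{4}$$

**Lemma 4.** *Let $F:\mathbb R^k\to[1,2]$ be $C$-smooth, with $\Delta F\le r$ almost everywhere and $r\ge0$. For $u\sim\mathrm N(0,I_k)$ and $0<\sigma\le\nu\le k^{-1/2}$,*

$$\mathbb EF(x-\sigma F(x+\nu u)u)\le F(x)-\sigma\nu\|\nabla F(x)\|^2+2\sigma^2r+C\sigma\nu^2k^{3/2}.$$

*Proof.* Write the new point as $x-su+e$, where $s=\sigma F(x)\le2\sigma$ and $e=-\sigma(F(x+\nu u)-F(x))u$. By (3), $\|e\|\le C\sigma\nu\|u\|^2$. Smoothness gives

$$F(x-su+e)\le F(x-su)+\langle\nabla F(x),e\rangle+Cs\|u\|\|e\|+C\|e\|^2.$$

Bound the expectation of the first term by (4). Gaussian integration by parts gives $\mathbb Ee=-\sigma\nu\,\mathbb E\nabla F(x+\nu u)$, which is within $C\sigma\nu^2\sqrt k$ of $-\sigma\nu\nabla F(x)$. The last two terms have expectation at most $C\sigma^2\nu k^{3/2}+C\sigma^2\nu^2k^2\le C\sigma\nu^2k^{3/2}$. □

## B PROOF OF THE POTENTIAL FRAMEWORK

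**Proof of Lemma 1.** Normalize $\varphi(0)=1$ and write $\bar d=d-2$. Expectations are over $\theta$.

*Step 1: a mean value identity.* For $\Phi\in C^2(\mathbb R^d)$ and $k>0$, define

$$\Phi_\partial(\theta)=\Phi(e^{h(\theta)}\theta),\qquad A_k\Phi(\theta)=\int_0^\infty ke^{-kx}\Phi(e^{h(\theta)-x}\theta)\,dx,$$

$$\mathcal E_k(\Phi)=-\frac1{\bar d}\,\mathbb E\int_{-\infty}^{h(\theta)}\big(1-e^{-k(h(\theta)-t)}\big)\,e^{2t}\Delta\Phi(e^t\theta)\,dt.$$

For superharmonic $\Phi$, the quantity $\mathcal E_k(\Phi)$ is nonnegative and nondecreasing in $k$.

With $\tilde\Phi(t,\theta)=\Phi(e^t\theta)$, we have $e^{2t}\Delta\Phi=\tilde\Phi_{tt}+\bar d\,\tilde\Phi_t+\Delta_{\mathbb S}\tilde\Phi$. Integrate these three terms against the weight $1-e^{-k(h-t)}$. After integration by parts in $t$, the first two give

$$k\,\mathbb E[\Phi_\partial-A_k\Phi]\qquad\text{and}\qquad \bar d\,\mathbb E[A_k\Phi]-\bar d\,\Phi(0).$$

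For the third, put $P(x,\theta)=\tilde\Phi(h(\theta)-x,\theta)$, so that $\nabla_{\mathbb S}\tilde\Phi=\nabla_{\mathbb S}P+P_x\nabla_{\mathbb S}h$. The weight vanishes at $t=h(\theta)$, so integration by parts on the sphere gives

$$-\mathbb E\int_0^\infty ke^{-kx}\big(\langle\nabla_{\mathbb S}h,\nabla_{\mathbb S}P\rangle+\|\nabla_{\mathbb S}h\|^2P_x\big)dx
=\mathbb E\big[(\Delta_{\mathbb S}h)A_k\Phi+k\|\nabla_{\mathbb S}h\|^2(\Phi_\partial-A_k\Phi)\big].$$

Set $a=\Delta_{\mathbb S}h/\bar d$ and $m_k=k(1+\|\nabla_{\mathbb S}h\|^2)/\bar d$. Adding the three contributions yields

$$\Phi(0)=\mathbb E\big[m_k\Phi_\partial+(1+a-m_k)A_k\Phi\big]+\mathcal E_k(\Phi). \tag{5}$$

*Step 2: controlling the fluctuation.* Fix $k=\bar d/(1+\mathbb E\|\nabla_{\mathbb S}h\|^2)$ and put $b=m_k-1$. Then $|b|\le\lambda^2\le1/4$ and $|a|\le(d-1)\lambda/\bar d\le1/8$. Hence both $m_{k/2}=(1+b)/2$ and $1+a-m_{k/2}$ are at least $1/4$.

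The function $\psi=\sqrt\varphi-1$ is superharmonic and vanishes at $0$. Write $\mathcal E=\mathcal E_k(\psi)$. Since $\psi^2=\varphi-1-2\psi$,

$$\mathcal E_{k/2}(\psi^2)=\mathcal E_{k/2}(\varphi)-2\mathcal E_{k/2}(\psi)\ge-2\mathcal E.$$

Apply (5) to $\psi^2$ with parameter $k/2$. This gives $\mathbb E\psi_\partial^2+\mathbb EA_{k/2}(\psi^2)\le8\mathcal E$. Moreover $(A_k\psi)^2\le A_k(\psi^2)\le2A_{k/2}(\psi^2)$. Therefore

$$\mathbb E\psi_\partial^2+\tfrac12\mathbb E(A_k\psi)^2\le8\mathcal E. \tag{6}$$

*Step 3: controlling the mean.* Apply (5) to $\psi$ with parameter $k$, and put $X=\mathbb Eb^2+2\mathbb E(a-b)^2$. By Cauchy–Schwarz and (6),

$$\mathbb E\psi_\partial=-\mathcal E-\mathbb E[b\psi_\partial+(a-b)A_k\psi]\le-\mathcal E+\sqrt{8\mathcal EX}\le2X\le8\mathbb Ea^2+10\mathbb Eb^2.$$

The integrated Bochner formula on the sphere reads

$$\mathbb E(\Delta_{\mathbb S}h)^2=\mathbb E\|\nabla^2_{\mathbb S}h\|_F^2+(d-2)\mathbb E\|\nabla_{\mathbb S}h\|^2.$$

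Thus $\mathbb Ea^2\le(2d-3)\lambda^2/(d-2)^2\le9\lambda^2/d$. The spherical Poincaré inequality gives

$$\mathbb Eb^2\le\mathrm{Var}(\|\nabla_{\mathbb S}h\|^2)\le4\lambda^4/(d-1)\le\lambda^2/(10d).$$

Hence $\mathbb E\psi_\partial\le73\lambda^2/d$. □

**Proof of Lemma 2.** Mollification preserves the hypotheses on $F$ and converges uniformly, so we may assume $F\in C^\infty$. By (3),

$$\|\nabla\log F\|^2\le\frac{2\beta(F-B)}{F^2}\le\frac{2\beta}{B(B+1)},\qquad\|\nabla^2\log F\|\le\frac{3\beta}B.$$

Condition on $\|u\|=r\le\rho$, and put $h(\theta)=\log F(v+\mu r\theta)$. Then $\|\nabla_{\mathbb S}h\|\le r\sqrt{2\Lambda}$ and

$$\|\nabla_{\mathbb S}^2h\|\le3\beta\mu^2r^2/B+r\sqrt{2\Lambda}\le(3/32+\sqrt2)\,r\sqrt\Lambda.$$

So Lemma 1 applies with $\lambda=2r\sqrt\Lambda\le1/16$ to the superharmonic function $y\mapsto\varphi(x-\sigma ry)$. It gives the factor $1+292\Lambda r^2/d$. Average over $r$, using $\mathbb E\|u\|^2=d$. □

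**Proof of Lemma 3.** Rescale space so that $\beta=1$, and define

$$\varphi_D(w)=\frac1{|\mathbb S^{d-1}|}\int_{\mathbb R^d}\frac{e^{nG(v)^2}}{(1+\|v\|)^3}\,\|v-w\|^{2-d}\,dv.$$

This is a convergent Newtonian potential of a positive, locally Lipschitz density. It is therefore positive, $C^2$ and superharmonic.

For fixed $v$, Hoeffding's inequality gives $\mathbb P(e^{nG(v)^2}>s)\le2s^{-2}$, so $\mathbb Ee^{nG(v)^2}\le3$. In polar coordinates,

$$\mathbb E\varphi_D(0)\le3\int_0^\infty r(1+r)^{-3}dr=3/2.$$

By (3) and $|G|\le1$, the function $G^2$ is 4-Lipschitz. On the ball $\|v-w\|\le1/(4n)$, the density is thus at least $e^{nG(w)^2-1}(2+\|w\|)^{-3}$. The normalized kernel integrates over this ball to $\int_0^{1/(4n)}r\,dr=1/(32n^2)$. □

**Proof of Theorem 1.** Let $\Omega_q$ be the event that the first $q$ directions have norm at most $\rho$. Use a filtration that contains $D$ from the start. By Lemma 2,

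$$M_q=\mathbf 1_{\Omega_q}e^{-300\Lambda q}\sqrt{\varphi_D(x_q)}$$

is a nonnegative supermartingale. By Lemma 3, $\mathbb EM_0\le\sqrt{3/2}$. Ville's maximal inequality gives $\sup_qM_q\le\sqrt{3/2}/\delta$ with probability at least $1-\delta$. Insert the lower bound of Lemma 3, and use $48e\le131$ and $\mathbb P(\Omega_Q^c)\le Q\zeta$. □

## C PROOF OF THE UPPER BOUNDS

**Proof of Theorem 2.** For ZO-SGD and ZO-GD, add the $K$ summands of (1) one at a time. This gives a 1-point sequence with $x_Q=w_T$.

For ZO-SVRG, first add the summands of $\hat\nabla R_D(\tilde w)$, multiplied by the sum of the step sizes of the stage. Then add the other $2Km$ summands in order. Each query center is known before its direction is drawn, and the sequence agrees with the algorithm at the end of every stage.

In all three cases $\sqrt\beta\,\mathbb E\|w_T\|\le W$. Put

$$Y=nG(w_T)^2-600\Lambda Q-\log\big(131n^2(2+\sqrt\beta\|w_T\|)^3\big).$$

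The proof of Theorem 1 gives $\mathbb P(\Omega_Q,\ Y>s)\le e^{-s/2}$, so $\mathbb E[Y_+\mathbf 1_{\Omega_Q}]\le2$. Apply Jensen's inequality to the square root and the logarithm, and use $131e^2\le1000$. Outside $\Omega_Q$, use $|G|\le1$. □

**Proof of Corollary 1.** Apply Lemma 4 to $R_D$ with $\nu=\mu$ and $\sigma=(rT)^{-1/2}\le\mu$. Summing over $t$ bounds the average squared gradient by

$$\frac1{\sigma\mu T}+\frac{2\sigma r}\mu+C\mu d^{3/2}=3\sqrt{\frac r{\mu^2T}}+\frac C{\sqrt n}.$$

For the gap, apply Theorem 2. Here $\Lambda T\le\sqrt{rn}$, $W$ is polynomial in $n$ and $d$, and $T\zeta\le Te^{-c/\mu^2}\le1/n$. □

## D PROOF OF THE LOWER BOUNDS

We make the iterate encode the sample and then charge a large loss on underrepresented examples, as in Amir et al. (2021) and Schliserman et al. (2025). The difficulty is to write each bit in about $1/\Lambda$ noisy steps while retaining the earlier bits. We use step lengths to read the data and moving convex cells to store it.

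### D.1 MOVING CELLS

The dyadic schedule below follows the idea of the Evans–Klugerman–Schulman tree code.

**Lemma 5.** *Let $N=2^J$ and $A=4(J+1)$. In some dimension $d_x\le8N$ there are cells $\mathcal C_t(b)$, for $t\in[0,2N]$ and $b\in\{0,1\}^N$. All are translates of one product of $A$ balls, each with radius equal to its dimension. They satisfy:*

1. *The center of $\mathcal C_t(b)$ starts at $0$ and moves at speed at most $20\sqrt A$.*
2. *If $b,b'$ agree at index $\lceil t\rceil-1$, or this index is outside $[N]$, then their cells at time $t$ are equal or at distance at least $8$.*
3. *At time $2N$, the cells of distinct strings are at distance at least $8N$.*

*Proof.* For $0\le j\le J$, take four copies of $\mathbb R^{2^j}$, each with a ball of radius $2^j$. By volume comparison, the ball of radius $20\cdot2^j$ in $\mathbb R^{2^j}$ contains $2^{2^j}$ points at mutual distance at least $10\cdot2^j$. Use these as codewords for strings of length $2^j$.

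Let $\xi(s)=\max\{0,\min\{s,1,4-s\}\}$. For $1\le a\le N/2^j$, multiply the codeword of the block $b_{(a-1)2^j+1},\dots,b_{a2^j}$ by $\xi(t/2^j-a)$. Place it in copy $a\bmod4$ of level $j$. These vectors together form the center. Each copy holds at most one nonzero vector at any time, which proves (1).

The center depends only on bits of index less than $t$. So if the cells in (2) differ, the strings differ at some index $i<t-1$. Put $e_j=2^j\lceil i/2^j\rceil$. The level-$j$ block containing $i$ has full amplitude during $[e_j+2^j,\ e_j+3\cdot2^j]$. Since $e_{j+1}\le e_j+2^j$, these intervals cover $[i+1,4N]$. At a level with full amplitude, the two cells are at distance at least $(10-2)2^j$. This proves (2). Taking $j=J$ at $t=2N$ proves (3). □

Fix a smooth nondecreasing $\omega$ with $\omega(r)=r^2/2$ on $[0,1]$ and $\omega=1$ on $[2,\infty]$. For any cell $\mathcal C$, the function $U=\omega(\mathrm{dist}(\cdot,\mathcal C))$ is $C$-Lipschitz and $C$-smooth, and

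$$\Delta U\le CA\ \text{ a.e.},\qquad \|\nabla U\|^2=2U\ \text{ where }U\le1/2. \tag{7}$$

Indeed, $U$ is a smooth function of $\mathrm{dist}^2/2$, which is 1-smooth and is a sum over the balls. For a ball of radius $k$ in $\mathbb R^k$, the Laplacian of its summand at radius $r\in(k,k+2]$ is $1+(k-1)(r-k)/r\le3$.

### D.2 PROOF OF THEOREM 3

Let $N$ be a power of two with $2B^{-1/2}\le N\le n$. We show that error $\frac1{10}\sqrt{N/n}$ is reached within $C_1N\log^{3/2}n/\Lambda$ steps. The theorem follows by taking the largest admissible $N$ and setting any remaining step sizes to zero.

The examples are uniform on $[N]$. Let $p_i$ be the empirical frequency of $i$, and put $b_i^*=\mathbf 1\{p_i>1/N\}$. Frequencies and bits with indices outside $[N]$ are zero.

*Step 1: normalization.* We construct a $C_0$-smooth function $g(\cdot,z)$ with values in $[0,1/B]$, where $C_0\ge1$ is absolute. Set

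$$f(w,z)=B(1+g(w/\ell,z)),\qquad \ell=\sqrt{C_0B/\beta}.$$

This loss is $\beta$-smooth with values in $[B,B+1]$. In units of $\ell$, the algorithm is

$$w\leftarrow w-\sigma_t\big(1+g_t(w+\nu u)\big)u,\qquad \nu=\mu/\ell,\quad\sigma_t=\alpha_tB/(\mu\ell).$$

Here $g_t$ is $g(\cdot,z_{i_t})$ for SGD and the empirical average of $g$ for GD. By (2), $\Lambda/C_0\le\nu^2\le1/d$.

Write $w=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ and $u=(u_x,u_y)$. For a sufficiently small absolute $c_0$, put

$$\eta=\frac{c_0}{\log n},\qquad P=\Big\lceil\frac{\sqrt A}{c_0}\Big\rceil,\qquad H=2NP,\qquad M=\Big\lceil\frac1{\eta\nu^2}\Big\rceil,\qquad \tau(w)=\frac{\|y\|^2}{\eta d_y}.$$

We call $\tau$ the *clock*. A step has *weight* $\sigma_t^2/\eta$. Its *nominal advance* is its weight times $(1+g_t(w+\nu u))^2$.

*Step 2: the schedule and the loss.* The schedule repeats the following cycle $H$ times.

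| Phase | read | branch | write | exit | reset |
|---|---|---|---|---|---|
| Number of steps | $n^3$ | 1 | $M$ | 1 | 1 |
| Weight of each step | $n^{-3}$ | 4 | $1/M$ | 20 | 100 |

Since $A\le C\log n$ and $M\ge n^3$, the total length is at most $C_1N\log^{3/2}n/\Lambda$. All $\sigma_t$ are at most 1, which gives the claim about $W$.

Let $p_*=(\lfloor n/N\rfloor+1/2)/n$. Put $\tau_*=(1+p_*/4)^2$ for GD and $\tau_*=1+9p_*/16$ for SGD. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1/2]$ and to 1 on $[1/2,\infty)$.

For cycle $k\in[H]$, write $i=\lceil k/P\rceil-1$ and $\tau'=\tau-250(k-1)$. Define $g$ on four zones:

$$g(w,z)=\begin{cases}
\chi_*+\frac14(1-\chi_*)\mathbf 1\{z=i\},\quad \chi_*=\chi(4n(\tau'-\tau_*)), & \tau'\in[0,4],\\[2pt]
\omega\big(\mathrm{dist}(x,\bigcup_{b:\,b_i=0}\mathcal C_{k/P}(b))\big), & \tau'\in[5,12],\\[2pt]
\omega\big(\mathrm{dist}(x,\bigcup_{b:\,b_i=1}\mathcal C_{k/P}(b))\big), & \tau'\in[17,24],\\[2pt]
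\sqrt{(250-\tau')/100}-1, & \tau'\in[26,104].
\end{cases}$$

On the final zone $\tau\ge250H$, define

$$g(w,z)=\frac1B\sum_{b:\,b_z=0}\Big(1-\omega\big(\mathrm{dist}(x,\mathcal C_{2N}(b))/N\big)\Big). \tag{8}$$

Multiply each formula by a smooth cutoff in $\tau$ that equals 1 within distance $1/4$ of its zone and vanishes beyond distance $1/2$. Add the results.

By Lemma 5, the distinct cells in each union have disjoint 2-neighborhoods, and the summands in (8) have disjoint supports. Since $BN^2\ge1$, it follows that $g\in[0,1/B]$ and that $g$ is $C$-smooth in $x$.

The first and second derivatives involving $\tau$ are $O(n^2)$. They vanish for $\tau\ge250H$. For $\tau\le250(H+1)$ we have

$$\|y\|^2\le Cnd,\qquad \|\nabla\tau\|\le C\sqrt{n/d}\,\log n,\qquad\|\nabla^2\tau\|\le C(\log n)/d.$$

As $d\ge n^{10}$, the Hessian blocks involving $y$ are $o(1)$. This proves $C_0$-smoothness.

Put $U_k=\omega(\mathrm{dist}(\cdot,\mathcal C_{k/P}(b^*)))$ and $\gamma=1/(40n)$. We prove that after cycle $k$,

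$$|\tau-250k|\le3\gamma,\qquad U_k(x)\le1/6. \tag{9}$$

This holds for $k=0$. Assuming it for $k-1$, we show that it fails for $k$ with probability $O(n^{-2}\log n)$.

We analyze an auxiliary cycle that uses the first zone formula in the read and branch phases, $U_k$ in the write and exit phases, and the fourth formula in the reset phase. On the events below, every probe will lie where $g$ equals the formula used. The auxiliary and actual cycles then coincide.

*Step 3: the clock is accurate.* A step with multiplier $s=\sigma_t(1+g_t)\le2\sigma_t$ changes $\tau$ by its nominal advance plus

$$\frac1\eta\Big[s^2\Big(\frac{\|u_y\|^2}{d_y}-1\Big)-\frac{2s\langle y,u_y\rangle}{d_y}\Big].$$

Stop the cycle if the accumulated error exceeds $\gamma$ or a probe has $\nu\|u\|>2$. Before stopping, $\|y\|^2\le Cnd$, so each error has $L^2$ norm at most $C\sigma_t\sqrt{n/d}/\eta$.

Outside the write phase, $\sum\sigma_t\le Cn^{3/2}$. The expected sum of the absolute errors there is $O(n^{-3}\log n)$. In the write phase $s$ is independent of $u_y$, so the errors are martingale differences, with total variance $O(n/(\eta d))$. By the Markov and Doob inequalities, the accumulated error stays below $\gamma$ except with probability $O(n^{-2}\log n)$.

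Also $\mathbb P(\nu\|u\|>2)\le e^{-1/(2\nu^2)}$. This is negligible even after a union bound over the $O(\nu^{-2}\log n)$ steps of the cycle. When $\nu\|u\|\le2$, the clocks of the probe and the iterate differ by at most $\gamma$. Thus every probe has $\tau'$ within $5\gamma=1/(8n)$ of the sum of the preceding nominal advances in the cycle.

*Step 4: the correct branch is taken.* We have $|p_i-p_*|\ge1/(2n)$, and $b_i^*=1$ exactly when $p_i>p_*$. For SGD, let $\hat p_i$ be the frequency of $i$ in the read phase. By Hoeffding's inequality, $|\hat p_i-p_i|\le1/(18n)$ except with probability $2e^{-cn}$.

If $\chi_*$ were always zero, the read phase would advance nominally by $(1+p_i/4)^2$ for GD, or $1+9\hat p_i/16$ for SGD. This is at most $\tau_*-1/(4n)$ when $b_i^*=0$, and at least $\tau_*+1/(4n)$ when $b_i^*=1$.

- If $b_i^*=0$, induction over the steps shows that $\chi_*$ is indeed zero, including at the branch step. The nominal clock after branching lies in $[5,8]$.
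- If $b_i^*=1$, a positive $\chi_*$ only increases the advances. Thus $\chi_*=1$ at the branch step, and the nominal clock lands in $[17,20]$.

The write phase advances by an amount in $[1,4]$, so it stays in the zone selected by $b_i^*$. The exit step lands in $[26,104]$. The reset step has nominal advance exactly $250-\tau'$, evaluated at its probe. Its own error is at most $2\gamma$, and the probe error is at most $\gamma$. This gives the first part of (9).

*Step 5: the iterate follows its cell.* By Lemma 5(1), $|U_k-U_{k-1}|\le C\sqrt A/P\le1/100$.

Next, an independent Gaussian displacement with variance at most $400\eta$ per coordinate increases $U_k$ by at most $1/100$, except with probability $n^{-3}$. Indeed, by (4) and (7) the mean increase is at most $C\eta A\le Cc_0$. Gaussian concentration for the $C$-Lipschitz function $U_k$ bounds the failure probability by $e^{-c/\eta}$.

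In the read and branch phases the multipliers do not depend on the $x$-components of the directions. Conditionally on the $y$-components and the sampled indices, the total displacement of $x$ is therefore Gaussian, with variance at most $20\eta$. So the write phase starts with $U_k\le1/4$.

In the write phase, $\sigma=\sqrt{\eta/M}\le\eta\nu$ and $M\sigma\nu\ge1$. Let $V_t$ be the value of $U_k$ after $t$ write steps. Apply Lemma 4 to $1+U_k$, using (7), $\eta A\le Cc_0$ and $\nu d_x^{3/2}=o(1)$. Whenever $V_t\le1/2$,

$$\mathbb E_tV_{t+1}\le V_t-\sigma\nu(2V_t-1/100).$$

Let $Z_t=\sum_{j<t}(V_{j+1}-\mathbb E_jV_{j+1})$. As in Lemma 4, $V_{t+1}$ is a $C\sigma$-Lipschitz function of $u_x$ plus a remainder bounded by $C\sigma\nu\|u_x\|^2$. After centering, the first parts form a sub-Gaussian martingale with total variance proxy $C\eta$. The remainders form a martingale with total variance at most $C\eta\nu^2d_x^2=O(n^{-8})$. The maximal inequalities give $\max_{t\le M}|Z_t|\le1/100$ except with probability $O(n^{-3})$.

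On that event, as long as $V_t\le1/2$,

$$V_{t+1}-Z_{t+1}\le(1-2\sigma\nu)(V_t-Z_t)+3\sigma\nu/100.$$

Induction gives $V_t\le\frac14e^{-2\sigma\nu t}+\frac1{40}\le\frac12$ throughout, and $V_M\le1/8$.

In particular, $x$ stays within distance 1 of its cell. Each write or exit probe is then within distance 3 of that cell, and at distance at least 5 from the other cells in the union. So $g=U_k$ at these probes, as required.

The exit step is a Gaussian displacement of variance at most $80\eta$, plus a remainder of norm at most $C\nu\|u_x\|^2$. By Markov's inequality, the remainder changes $U_k$ by at most $1/100$ except with probability $O(n^{-4})$. The reset step is conditionally Gaussian in $x$, with variance at most $400\eta$. The cycle thus ends with $U_k\le1/8+3/100<1/6$, which proves (9).

*Step 6: the gap.* A union bound over the cycles shows that (9) holds for $k=H$ except with probability $O(n^{-1}\log^{3/2}n)$. On this event, only the term $b=b^*$ can contribute to (8), and its factor $1-\omega$ is at least $1-1/(2N^2)\ge7/8$. Therefore

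$$G(w_T)\ge\frac78\sum_{i:\,b_i^*=0}\Big(\frac1N-p_i\Big)=\frac7{16}\sum_{i=1}^N\Big|p_i-\frac1N\Big|.$$

The centered binomial $X=np_i-n/N$ has variance $v\ge n/(2N)\ge1/2$ and satisfies $\mathbb EX^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/5}$. So the right side above has expectation at least $\frac18\sqrt{N/n}$. Since $|G|\le1$ and the failure probability is $o(n^{-1/2})$, we obtain $\epsilon_{\rm gen}\ge\frac1{10}\sqrt{N/n}$. □

### D.3 REMAINING PROOFS

**Proof of Corollary 2.** In Theorem 3, take $d=n^{10}$, $\beta=1$, $\mu=n^{-6}$, $B=1/n$ and $T=\lceil n\log^{3/2}n/\Lambda\rceil$. Then $\epsilon_{\rm gen}\ge c$. The shifted loss $f+1$ has parameter $\Lambda'\le\mu^2/2$, so $\Lambda'T\le C\log^{3/2}n$. Apply Theorem 2, in which $W$ is polynomial in $n$ and $T\zeta$ is exponentially small. □

**Proof of Proposition 1.** Let the examples be uniform on $[2n]$. Let $p$ range over the possible empirical distributions, viewed as vectors in $\mathbb R^d$, and let $p_D$ be that of $D$. Let $\kappa$ be a smooth radial bump with values in $[0,1]$, equal to 1 on the unit ball and supported in the ball of radius 2. Let $a$ be a large absolute constant.

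For (1), take

$$f(w,z)=B+\frac12-\frac{w_z\kappa(w)}a+\frac12\sum_{p:\,p_z=0}\kappa(w/a-5np).$$

The bumps have disjoint supports, so the loss is 1-smooth with values in $[B,B+1]$. Forward or central coordinate differences of $R_D$ at $0$ equal $-p_D/a$. Step size $5a^2n$ gives $w_1=5anp_D$. There every unseen example costs $1/2$ more than every training example, and unseen examples have mass at least $1/2$.

For (2), put $r_p=(\alpha\sqrt d/\mu)\big(B+\frac12\sum_zp_z(n+1)^{-z}\big)$. These radii are distinct, by uniqueness of expansions in base $n+1$. For large $\alpha$ they exceed $5a$ and are $5a$ apart. With the one-dimensional bump, take

$$f(w,z)=B+\frac12(n+1)^{-z}+\frac12\sum_{p:\,p_z=0}\kappa\big((\|w\|-r_p)/a\big).$$

This loss is again 1-smooth with values in $[B,B+1]$, and the first step gives $\|w_1\|=r_{p_D}$. The terms independent of $w$ have zero expected gap, and the last term contributes at least $1/4$. □
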